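# Inequality Constraints in Tree-shaped Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model whose directed edges form a tree, a cycle of missing bidirected edges gives a quadratic equation for a causal effect. We ask what it means for the data that this equation must have real roots. We show that a tree-shaped model imposes an inequality constraint on the covariance matrix if and only if one of its parameters is 2-identifiable. A model with $m$ independent two-fold ambiguities is generically described by its equality constraints and $m$ discriminant inequalities, and no description uses fewer polynomial inequalities. For models without equality constraints, the inequalities determine the missing cycles that cause them, even when the tree is unknown. This classifies these models up to distributional equivalence. We also bound the error correlations that a violated inequality can force.

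## 1 INTRODUCTION

A linear structural causal model (SCM) explains random variables $V_0,\dots,V_n$ by equations
$$V_i=\sum_j\lambda_{ji}V_j+\varepsilon_i .$$
Its graph has an edge $j\to i$ for each coefficient that may be nonzero, and an edge $i\leftrightarrow j$ for each pair of errors that may be correlated. Each missing bidirected edge is thus an equation that ties the coefficients to the covariance matrix $\Sigma=(\sigma_{ij})$.

Van der Zander et al. (2022) studied *tree graphs*, in which the directed edges form a rooted tree and the bidirected edges are arbitrary. They found that a missing cycle leads to a quadratic equation. A coefficient can therefore be *2-identifiable*, that is, generically have two values compatible with $\Sigma$. The number of values can now be found in randomized polynomial time (Gupta and Bläser, 2024; Briefs and Bläser, 2025) and by a graphical criterion (van der Zander, 2027).

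This line of work assumes that $\Sigma$ comes from the model, in which case the roots are real. We drop that assumption. *When can the roots fail to be real, and what does their reality reveal about the graph?*

Consider the path $0\to1\to2\to3$ with bidirected edges $0\leftrightarrow i$ for $i=1,2,3$. Take unit variances, $\sigma_{02}=\sigma_{13}=r$ with $0<r<1$, and all other covariances zero. Writing $\lambda_i$ for the effect on $V_i$, the missing triangle gives
$$\lambda_2=-r\lambda_1,\qquad \lambda_3=-r\lambda_2,\qquad \lambda_1\lambda_3=-1 .$$
Hence $r^2\lambda_1^2=-1$. The model imposes no equality constraint, yet it excludes this matrix and all matrices near it.

Little is known about such *inequality constraints*. Van Ommen and Mooij (2017) proved that half-trek identifiable graphs have none. They derived one for a single graph on four nodes, and expected the same for the three other graphs of that size with finitely many but non-unique solutions, and for many larger ones.

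**Our results.** We determine the inequality constraints of all tree graphs, up to sets of lower dimension.

1. The 2-identifiable parameters fall into $m$ clusters that choose between their two solutions independently. One discriminant inequality per cluster describes the model. All $2^m$ sign patterns of these discriminants are compatible with the equality constraints, and no fewer than $m$ polynomial inequalities suffice (Theorem 1). In particular, a model with a finite number $d$ of solutions needs exactly $\log_2 d$ inequalities.
2. Two tree graphs without equality constraints have the same model, up to a null set, exactly when their 2-identifying cycles run through the same undirected tree edges in the same cyclic order (Theorem 2). We also characterize the tree graphs that fit almost every covariance matrix.
3. For every $\Sigma$, the equations of a missing $k$-cycle can be met up to error correlations of size $\sin(\pi/2k)$. This is optimal for every odd $k$ and every tree (Theorem 3).

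**Relation to the state of the art.** Theorem 1 confirms the expectation of van Ommen and Mooij for their three graphs and for all tree graphs. It does not follow from counting solutions. A discriminant might be nonnegative on all covariance matrices that satisfy the equalities, and this happens once feedback is allowed (Section 7.3).

Haynes et al. (2010) showed that one can assign planes to the nodes of any cycle so that no choice of lines in them is orthogonal along the cycle. In our setting the planes must overlap as the tree prescribes, and $\Sigma$ must satisfy the equalities caused by all other missing edges.

We use the matrix form of the cycle equation due to Gupta and Bläser (2024). The linear system (3), the notion that we call turning, and the solution count for a single missing cycle appear in van der Zander (2027). We include the proofs that we need.

## 2 PRELIMINARIES

Let $\mathcal G=(V,D,B)$ be a tree graph on $V=\{0,\dots,n\}$ with root $0$. A node $i>0$ has parent $p(i)$, coefficient $\lambda_i$, and *tree edge* $e_i=\{p(i),i\}$. The set $An(i)$ of ancestors includes $i$. Let $H$ be the undirected graph of missing bidirected edges.

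A symmetric matrix $\Sigma$ defines a bilinear form on linear forms in the variables by $\langle V_i,V_j\rangle=\sigma_{ij}$. Put $\varepsilon_0=V_0$ and $\varepsilon_i=V_i-\lambda_iV_{p(i)}$. We call $\lambda\in\mathbb C^n$ a *solution* for $\Sigma$ if $\langle\varepsilon_i,\varepsilon_j\rangle=0$ for all edges $ij$ of $H$.

Let $\Theta$ be the complex vector space of pairs $\theta=(\lambda,\Omega)$, where $\Omega=(\omega_{ij})$ is symmetric and vanishes on the edges of $H$. Let $\phi(\theta)$ be the unique $\Sigma$ with $\langle\varepsilon_i,\varepsilon_j\rangle=\omega_{ij}$ for all $i,j$. The map $\phi$ is polynomial.

The *model* is $\mathcal M=\phi(\Theta_+)$, where $\Theta_+$ consists of the real $\theta$ with $\Omega$ positive definite. A positive definite $\Sigma$ lies in $\mathcal M$ if and only if it has a real solution. The complex Zariski closure $\mathcal X$ of $\mathcal M$ is the irreducible variety defined by the equality constraints.

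A statement holds *generically* on $\Theta$ or $\mathcal X$ if it holds wherever some real polynomial, not identically zero on that set, is nonzero. By Chevalley's theorem, a generic $\Sigma\in\mathcal X$ is the image of a generic $\theta$.

**Definition 1.** Real polynomials $g_1,\dots,g_r$ *describe the model* if, for generic positive definite $\Sigma\in\mathcal X$,
$$\Sigma\in\mathcal M\iff g_1(\Sigma)\ge0,\ \dots,\ g_r(\Sigma)\ge0 .$$
The least such $r$ is $\operatorname{ineq}(\mathcal G)$. The graph *imposes an inequality constraint* if $\operatorname{ineq}(\mathcal G)>0$.

We will often rescale. Suppose all $\lambda_i\ne0$, and let $L_i$ be the product of the coefficients on the path from $0$ to $i$. Dividing $V_i$ by $L_i$ turns every coefficient into $1$ and $\omega_{ij}$ into $\tilde\omega_{ij}=\omega_{ij}/(L_iL_j)$. Any other solution $\lambda'$ becomes $(\lambda'_i/\lambda_i)_i$. Thus $(\lambda,\tilde\Omega)$ are coordinates, and generic questions about solutions can be settled at $\lambda=\mathbf 1$.

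## 3 BASIC EQUATIONS AND DISCRIMINANTS

For $i,j>0$ let
$$A_{ij}=\langle V_{p(i)},\varepsilon_j\rangle,\qquad S_{ij}=\sigma_{p(i)p(j)} .$$
These are functions of $(\lambda,\Sigma)$, and hence polynomials on $\Theta$. At $\lambda=\mathbf 1$,
$$A_{ij}=\sum_{s\in An(p(i))}\omega_{sj},\qquad S_{ij}=\omega_{00}+(\text{terms without }\omega_{00}).\tag{1}$$
In general, $A_{ij}$ is $L_{p(i)}L_j$ times the same sum in $\tilde\Omega$.

The vector $\lambda-t$ is a solution for $\phi(\theta)$ if and only if $\sigma_{0p(i)}t_i=0$ for the edges $0i$ of $H$ and
$$A_{ij}t_i+A_{ji}t_j+S_{ij}t_it_j=0\tag{2}$$
for its other edges. For $u_i=1/t_i$ and $u_j=1/t_j$, equation (2) becomes linear:
$$A_{ji}u_i+A_{ij}u_j+S_{ij}=0.\tag{3}$$

Call the neighbors of $0$ in $H$ *instrumented*. A *cluster* is a connected component of $H$ after deleting the root and the instrumented nodes. For $j$ in a cluster, $w_j=\omega_{0j}$ is a free parameter. At $\lambda=\mathbf 1$ we then have
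$$A_{ij}=w_j+a_{ij},$$
where $a_{ij}$ is a sum of distinct free entries of $\Omega_*=(\omega_{st})_{s,t>0}$.

The following trichotomy is known (Gupta and Bläser, 2024; van der Zander, 2027).

**Lemma 1.** For generic $\theta$, every solution has $t_i=0$ at the instrumented nodes, and the solution set is a product over the clusters. Each cluster $C$ is of one of three types.

- *Rigid:* the only solution on $C$ is $t=0$.
- *Ambiguous:* there is exactly one further solution $t^C$. It has no zero entry and is a real rational function of $\theta$.
- *Free:* for $i\in C$, the map $t\mapsto t_i$ is injective on the solutions on $C$ and omits only finitely many values.

*Proof.* The first claim holds because $\sigma_{0p(i)}\not\equiv0$. All $A_{ij}$ inside a cluster are nonzero, so by (2) a solution vanishes everywhere on $C$ or nowhere.

An edge from $j\in C$ to an instrumented $i$ requires $A_{ji}t_j=0$. It either makes $C$ rigid or is vacuous. If all such edges are vacuous, the nonzero solutions correspond to the solutions of (3) without zero entries. Since $C$ is connected, any one $u_i$ determines the others. So the solution set of (3) is empty, a point, or a line on which no coordinate is constant. ∎

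When we consider a cycle $Z$ in a cluster, we rename its nodes $1,\dots,k$ and read indices cyclically in this range. The *shape* of $Z$ is the cyclic sequence $e_1,\dots,e_k$ of pairs of variables, up to rotation and reflection.

**Definition 2.** Let
$$T_l=\begin{pmatrix}\sigma_{p(l),p(l+1)}&\sigma_{p(l),l+1}\\ \sigma_{l,p(l+1)}&\sigma_{l,l+1}\end{pmatrix}E,\qquad E=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad T=T_1\cdots T_k .$$
The *discriminant* of $Z$ is $\Delta_Z=(\operatorname{tr}T)^2-4\det T$. We also put
$$J_Z=\prod_l A_{l+1,l}-\prod_l(-A_{l,l+1}).$$

The equation of the edge from $l$ to $l+1$ says that $(-\lambda_l,1)T_l$ is a multiple of $(-\lambda_{l+1},1)$. So $(-\lambda_1,1)$ must be a left eigenvector of $T$. This is the quadratic equation of the missing cycle, and $\Delta_Z$ is its discriminant. By (2), $J_Z$ is, up to sign, the Jacobian determinant of the $k$ cycle equations in $\lambda_1,\dots,\lambda_k$.

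**Lemma 2.**

(a) $\Delta_Z$ depends only on the shape of $Z$.

(b) If $\lambda$ satisfies the equations of $Z$ for $\Sigma$, then $\Delta_Z(\Sigma)=J_Z^2$.

(c) If $\lambda-t$ also satisfies them and $t_1\cdots t_k\neq0$, then replacing $\lambda$ by $\lambda-t$ negates $J_Z$.

*Proof.* The first factor of $T_l$ is the matrix of $\langle\cdot,\cdot\rangle$ between the planes $P_l$ and $P_{l+1}$, where $P_l=\operatorname{span}(V_{p(l)},V_l)$. Since $g^{\top}Eg=(\det g)E$, a change of basis $g$ in one plane multiplies $T$ by $\det g$, up to conjugation. Rotating or reversing the cycle changes $T$ only by a cyclic shift of factors, transposition, and a sign. This proves (a).

The change to the bases $(V_{p(l)},\varepsilon_l)$ has determinant one and gives
$$T_l=\begin{pmatrix}-A_{l,l+1}&S_{l,l+1}\\-\langle\varepsilon_l,\varepsilon_{l+1}\rangle&A_{l+1,l}\end{pmatrix}.\tag{4}$$
Under the hypothesis of (b) these matrices are triangular, and $J_Z$ is the difference of the eigenvalues of $T$.

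For (c), equation (2) shows that the new value of $A_{ij}$ is
$$A_{ij}+t_jS_{ij}=-\frac{t_j}{t_i}A_{ji}.\tag{5}$$
This exchanges the two products in $J_Z$. ∎

At $\lambda=\mathbf 1$, put
$$\rho_l=\frac{A_{l+1,l}}{A_{l-1,l}}=\frac{w_l+a_{l+1,l}}{w_l+a_{l-1,l}},\qquad \mu=\prod_l(-\rho_l).$$
Then $J_Z=(\mu-1)\prod_l(-A_{l,l+1})$.

We say that $Z$ *turns* at $l$ if $\rho_l\not\equiv1$. By (1), this means that the tree path between $p(l-1)$ and $p(l+1)$ contains an edge $e_s$ such that $s$ is not a neighbor of $l$ in $H$. Different $\rho_l$ involve different variables $w_l$. Hence $J_Z\equiv0$ exactly when $Z$ is even and turns nowhere.

**Definition 3.** A cycle in a cluster is *proper* if it is odd, or if it turns both at an odd and at an even position.

**Lemma 3.** Every ambiguous cluster contains a proper cycle.

*Proof.* Some cycle $Z$ has $J_Z\not\equiv0$, since otherwise the homogeneous part of (3) has a nonzero solution. Suppose $Z$ is even and turns at no even position. Then
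$$\prod_{l\text{ even}}A_{l-1,l}=\prod_{l\text{ even}}A_{l+1,l}$$
at $\lambda=\mathbf 1$. Both sides rescale by the same factor, so this identity holds on all of $\Theta$. Apply it to the second solution. By (5) the factors $t_i$ cancel, leaving
$$\prod_{l\text{ even}}A_{l,l-1}=\prod_{l\text{ even}}A_{l,l+1}.$$
The two identities give $J_Z\equiv0$, a contradiction. The same argument applies to the odd positions. ∎

## 4 MISSING CYCLE INEQUALITIES

To find covariance matrices in $\mathcal X$ with non-real solutions, we first find real parameters at which the two solutions meet. The next lemma provides them. Its proof is in Appendix A.1.

**Lemma 4 (Collision).** Let $Z$ be a proper cycle in a cluster $C$, and let $U$ be a connected spanning subgraph of $C$ whose only cycle is $Z$. Generically, the equations (2) for the edges of $U$ have exactly one solution $t$ without zero entries.

Moreover, let $\lambda=\mathbf 1$ and let $\Omega_*$ be real and generic. There are real values $w_j$, $j\in C$, with the following property. For any values of the other $w_j$ and all sufficiently large $\omega_{00}$, the rational functions $t_j$, $j\in C$, are regular and vanish at the resulting point of $\Theta$.

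**Theorem 1.** Let $\mathcal G$ be a tree graph with ambiguous clusters $C_1,\dots,C_m$. Choose a proper cycle in each, and let $\Delta_1,\dots,\Delta_m$ be their discriminants.

(a) The polynomials $\Delta_1,\dots,\Delta_m$ are nonnegative on $\mathcal M$ and describe the model.

(b) For each $\kappa\in\{\pm1\}^m$, the positive definite $\Sigma\in\mathcal X$ with $\kappa_c\Delta_c(\Sigma)>0$ for all $c$ are Zariski dense in $\mathcal X$. They therefore form a set of the same dimension as $\mathcal M$.

(c) $\operatorname{ineq}(\mathcal G)=m$.

*Proof.* Write $J_c$ for the polynomial $J_Z$ of the cycle chosen in $C_c$.

(a) Nonnegativity follows from Lemma 2(b). Let $\Sigma\in\mathcal X$ be generic and positive definite, with all $\Delta_c(\Sigma)>0$. Complex conjugation preserves each factor of its solution set.

On instrumented nodes and rigid clusters, the unique solution is therefore real. On a free cluster, take a solution in which one chosen $\lambda_i$ is real. By injectivity it equals its conjugate. On $C_c$, the two solutions give $J_c$ the distinct real values $\pm\sqrt{\Delta_c}$, so conjugation cannot exchange them. Thus $\Sigma$ has a real solution.

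(b) Choose a generic positive definite $\Omega_*$ and apply Lemma 4 to all $C_c$. They use disjoint sets of variables $w_j$. For large $\omega_{00}$ we obtain one point $\theta_0\in\Theta_+$ at which every $t^{C_c}$ is regular and zero.

Let $\tau_c(\theta)$ be the point in the fiber of $\phi$ through $\theta$ with coefficients $\lambda-t^{C_c}$, where $t^{C_c}$ is extended by zero. This real rational map is holomorphic near $\theta_0$ and fixes $\theta_0$. It preserves $\phi$, negates $J_c$, and preserves $J_d$ for $d\ne c$.

In a generic fiber, the coefficients on $C_c$ are determined by the value of $J_c$. Hence the germs $\tau_1,\dots,\tau_m$ are commuting involutions and generate a group $\Gamma\cong(\mathbb Z/2)^m$.

We linearize this action by Cartan's averaging argument. Take $\theta_0$ as the origin, let $d\gamma$ be the differential of $\gamma$ there, and put
$$F=2^{-m}\sum_{\gamma\in\Gamma}(d\gamma)^{-1}\circ\gamma .$$
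Then $F$ has real Taylor coefficients, $dF$ is the identity, and $F\circ\gamma=d\gamma\circ F$.

Split a small real vector $z$ into joint eigenvectors, $z=\sum_{I\subseteq\{1,\dots,m\}}z_I$, where $d\tau_c$ negates $z_I$ if $c\in I$ and fixes it otherwise. For complex $x_1,\dots,x_m$ of modulus less than $2$, define
$$\psi(x)=F^{-1}\Big(\sum_I z_I\prod_{c\in I}x_c\Big).$$
Applying $\tau_c$ to $\psi(x)$ has the same effect as negating $x_c$. So there are convergent real power series $\Phi$ and $K_c$ in $y=(x_1^2,\dots,x_m^2)$ with $\phi(\psi(x))=\Phi(y)$ and $J_c(\psi(x))=x_cK_c(y)$. Consequently
$$\Delta_c(\Phi(y))=y_cK_c(y)^2 .\tag{6}$$
For small real $y$ of any signs, $\Phi(y)$ is a real point of $\mathcal X$ close to $\phi(\theta_0)$. It is therefore positive definite.

Let $f$ be a real polynomial that is not identically zero on $\mathcal X$. We may assume it is divisible by every $\Delta_c$. Choose $z$ with $f(\phi(F^{-1}(z)))\ne0$. Then $f\circ\Phi$ is nonzero at $(1,\dots,1)$, so it does not vanish identically near the origin in any orthant. By (6), every sign pattern occurs at a point where $f\neq0$.

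(c) We use the fan argument from the theory of basic semialgebraic sets (see Andradas et al., 1996). Suppose that $g_1,\dots,g_r$, with $r<m$, describe the model wherever $f\ne0$. Discard those $g_i$ that vanish on $\mathcal X$. Make $f$ divisible by all $g_i$ and $\Delta_c$, and choose $\Phi$ as above.

The series $f\circ\Phi$ and $g_i\circ\Phi$ are nonzero. Each has finitely many monomials that are minimal under divisibility. So there are positive integer weights $d_1,\dots,d_m$ for which each series has a unique monomial of least weight. Let $y^{\alpha_i}$ be this monomial for $g_i\circ\Phi$.

Put $y_c=\kappa_c\delta^{d_c}$ with small $\delta>0$. Then $f\neq0$ at $\Phi(y)$, and the sign of $g_i$ is a constant times $\kappa^{\alpha_i}$. For $\kappa=\mathbf 1$, the matrix $\Phi(y)$ is the image of a real point near $\theta_0$ and lies in $\mathcal M$. So all these constants are positive.

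Since $r<m$, linear algebra over $\mathbb F_2$ gives $\kappa\ne\mathbf 1$ with $\kappa^{\alpha_i}=1$ for all $i$. At the corresponding matrix all $g_i$ are positive, but some $\Delta_c$ is negative by (6). This contradicts (a). ∎

**Corollary 1.** A tree graph imposes an inequality constraint if and only if one of its parameters is 2-identifiable.

The algorithm of van der Zander (2027) finds the 2-identifiable parameters in deterministic time $O(n^2)$. Counting their clusters therefore computes $\operatorname{ineq}(\mathcal G)$ within the same bound.

## 5 GRAPHS WITHOUT EQUALITY CONSTRAINTS

Call $\mathcal G$ *full* if $\mathcal X$ is the space of all symmetric matrices. No method based on equality constraints can distinguish two full graphs. We now determine when the inequalities can.

A set of tree edges is a *star* if they have a common node. The two *sides* of an even cycle are $\{e_1,e_3,\dots\}$ and $\{e_2,e_4,\dots\}$. An odd cycle has no sides. It is a *star cycle* if $\{e_1,\dots,e_k\}$ is a star.

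**Lemma 5.** A tree graph is full if and only if both of the following hold.

(i) The connected component of the root in $H$ is a tree. For each path $0-i-j$ in it, some proper ancestor of $j$ equals $i$ or is joined to $i$ by a bidirected edge.

(ii) Every other connected component of $H$ has at most one cycle, and this cycle does not have two star sides.

In a full graph, a cycle is proper exactly when it has no star side, and an odd cycle turns nowhere exactly when it is a star cycle. The ambiguous clusters are those that contain a proper cycle.

**Corollary 2.** A tree graph fits almost every positive definite matrix if and only if it satisfies (i) and (ii) and every missing cycle has a star side.

**Theorem 2.** Let $\mathcal G$ and $\mathcal G'$ be full tree graphs on the same variables, possibly with different trees and roots. Their models differ by a null set if and only if their proper cycles have the same set of shapes.

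The proofs of Lemma 5 and Theorem 2 are in Appendices A.2 and A.3. The idea for the theorem is to read each cycle off the normal directions of the boundary of the model. Star cycles are treated separately, using the following formula.

Let $e_l=\{x,z_l\}$ for all $l$, with $k$ odd. In $P_l$, take the basis consisting of $V_x$ and the residual of $V_{z_l}$ after regression on $V_x$. Every $T_l$ is then antidiagonal, so $\operatorname{tr}T=0$ and
$$\Delta_Z=-4\prod_l c_l,\qquad c_l=\sigma_{xx}\sigma_{z_lz_{l+1}}-\sigma_{xz_l}\sigma_{xz_{l+1}} .\tag{7}$$

## 6 THE SIZE OF A VIOLATION

If $\Delta_Z(\Sigma)<0$, then every real choice of coefficients leaves two consecutive errors on $Z$ correlated. We measure this by
$$\delta_Z(\Sigma)=\inf_{\lambda\in\mathbb R^k}\ \max_l\ |\operatorname{corr}(\varepsilon_l,\varepsilon_{l+1})| .$$

**Theorem 3.** For every cycle $Z$ of length $k$ in a cluster and every positive definite $\Sigma$,
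$$\delta_Z(\Sigma)\le\sin\frac{\pi}{2k}.$$
If $k$ is odd, the right-hand side is the supremum of $\delta_Z$, whatever the tree.

Thus the data can force an error correlation arbitrarily close to $1/2$ on a missing triangle, while a long cycle can always be fitted with small error correlations. The proof is in Appendix A.4.

## 7 EXAMPLES

### 7.1 Graphs with Four Nodes

Take a rooted tree on four nodes whose bidirected edges join the root to each other node. The missing triangle is proper, so the graph is 2-identifiable. There are four such graphs up to isomorphism. They are therefore all four acyclic graphs on four nodes with finitely many but non-unique solutions (Foygel et al., 2012, Table 1).

For the star with root at its center, (7) is the inequality of van Ommen and Mooij (2017, Proposition 6). Theorem 1 settles the other three graphs. For the matrix in the introduction, $\Delta_Z=-4r^4$.

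The shape of the triangle is just the undirected tree. By Theorem 2, the 64 labeled rooted trees give exactly 16 models up to null sets. The model determines the undirected tree but not its root.

More generally, let $n\geq 3$ be odd and let $H$ be one cycle through all non-root nodes. Varying the tree and the cycle gives $(n+1)^{n-1}(n-1)!/2$ different models, none of which has an equality constraint.

### 7.2 Paths with One Missing Cycle

Van der Zander et al. (2022) list six exceptional missing cycles on a directed path. The two unidentifiable ones have two star sides, so they impose an equality constraint and no inequality. The four uniquely identifiable ones have exactly one star side, so they fit almost every covariance matrix. Every 2-identifiable graph in this family imposes no equality and exactly one inequality.

### 7.3 A Graph with Feedback

Consider the directed edges $1\rightleftarrows2$ and $3\rightleftarrows4$, with bidirected edges $1\leftrightarrow3$ and $2\leftrightarrow4$. Each node has one parent, and the missing edges form a 4-cycle.

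Its equations say that $(\varepsilon_1,\varepsilon_3)$ and $(\varepsilon_2,\varepsilon_4)$ are the pairs of canonical variates of $(V_1,V_2)$ and $(V_3,V_4)$. For a generic positive definite $\Sigma$, these pairs are real and unique up to scale and order. So the graph is 2-identifiable and imposes no inequality. Corollary 1 thus depends on the tree structure, and not only on the equation being quadratic.

## 8 CONCLUSIONS

In a tree graph, each two-fold ambiguity of the parameters comes with exactly one testable inequality. When there are no equality constraints, these inequalities still reveal the proper missing cycles and the tree edges along them.

Three questions remain open. Our description is generic and does not decide membership on the exceptional set of lower dimension. We have classified equivalence only for full graphs. Finally, we have not determined the best constant in Theorem 3 for even cycles.

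## A MISSING PROOFS

### A.1 Proof of Lemma 4

Since $\mu\not\equiv1$, the system (3) on $U$ has a unique rational solution $u$. We must show that each $u_j\not\equiv0$, and that $t_j=1/u_j$ is regular and zero at a suitable point. It suffices to work on the slice $\lambda=\mathbf 1$, because $t_j(\lambda,\Omega)=\lambda_j\,t_j(\mathbf 1,\tilde\Omega)$.

These properties pass from a node $h$ to a neighbor $j$ in $U$ whenever $A_{jh}\ne0$ at the point, since
$$t_j=-\frac{A_{hj}t_h}{A_{jh}+S_{jh}t_h}.\tag{8}$$
On $Z$, put $y_l=A_{l-1,l}u_l$. Then (3) reads
$$y_{l+1}=-\rho_ly_l-S_{l,l+1}.$$

*Case 1: $Z$ turns somewhere.* Number it so that it turns at $1$. Going around the cycle gives
$$(\mu-1)y_1=b,\qquad b=\sum_{l=1}^kS_{l,l+1}\prod_{h=l+1}^k(-\rho_h).$$
The coefficient of $\omega_{00}$ in $b$ is $\beta=\sum_l\prod_{h>l}(-\rho_h)$. It is a polynomial in the $\rho_h$ at the turning nodes $h\neq1$.

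Cut $Z$ at its turning nodes. Along each resulting arc, the terms of $\beta$ are the same monomial with alternating signs, and different arcs give different monomials. Since $Z$ is proper, some arc has odd length. Hence $\beta$ is a nonzero polynomial.

Choose the $w_j$ with $j\in C\setminus\{1\}$ generically, so that $\beta\neq0$. As a function of $w_1$, the ratio $\rho_1$ takes every real value except $1$ exactly once. We choose $w_1$ so that $\mu=1$.

- If $Z$ turns at a second node, the required value of $\rho_1$ is generic. So $w_1$ exists and no $A_{j1}$ vanishes.
- Otherwise $k$ is odd and we need $\rho_1=-1$. Then $2A_{j1}=2a_{j1}-a_{21}-a_{k1}$. Some entry of $\Omega_*$ occurs in exactly one of $a_{21}$ and $a_{k1}$, and it has an odd coefficient here. So again no $A_{j1}$ vanishes.

Thus all coefficients $A_{ij}$ on $U$ are nonzero, and $b\ne0$ for large $\omega_{00}$. Therefore $t_1=A_{k1}(\mu-1)/b$ is regular and zero. Equation (8) extends this to all of $C$.

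*Case 2: $Z$ turns nowhere.* Then $k$ is odd and $y_l+y_{l+1}=-S_{l,l+1}$. Hence
$$y_l=-\omega_{00}/2+(\text{a linear form without }\omega_{00}).\tag{9}$$
Call the nodes of $Z$ *flat*, and put $\alpha_l=A_{l-1,l}=A_{l+1,l}$.

A node $j\notin Z$ has a unique neighbor $h$ in $U$ that is closer to $Z$. Call $j$ flat if $h$ is flat and $A_{jh}\equiv\alpha_h$. In that case put $\alpha_j=A_{hj}$ and $y_j=\alpha_ju_j$. Then $y_j+y_h=-S_{jh}$, so (9) holds at every flat node.

For flat $j$, choose $w_j$ so that $\alpha_j=0$. Choose the other $w_j$, $j\in C$, generically. For large $\omega_{00}$, the function $t_j=\alpha_j/y_j$ is regular and zero at every flat node.

Let $j$ be non-flat, with $h$ as above. If $h$ is flat, then $A_{jh}-\alpha_h$ is a nonzero linear form in $\Omega_*$. If $h$ is not flat, then $w_h$ is generic. In both cases $A_{jh}\ne0$ at the chosen point, and (8) completes the proof by induction on the distance from $Z$. ∎

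### A.2 Proof of Lemma 5

We first relate turning to stars. Let $Z$ be the only cycle of a connected component of $H$ that avoids the root. Let $I$ be the set of all positions if $Z$ is odd, and one parity class if $Z$ is even. We claim that $Z$ turns at no $l\in I$ if and only if the edges $e_{l\pm1}$, $l\in I$, form a star.

If $e_{l-1}$ and $e_{l+1}$ meet, the path from $p(l-1)$ to $p(l+1)$ uses no other edge. So $Z$ does not turn at $l$.

Conversely, suppose $Z$ turns at no $l\in I$. These paths, for $l\in I$, form a closed walk in the tree. An edge $e_s$ on one path therefore lies on a second, so $s$ has two neighbors on $Z$ in $H$. As the component has no other cycle, $s$ lies on $Z$ and $Z$ has no chord. Hence the path for $l$ uses only $e_{l-1}$ and $e_{l+1}$, and these edges meet. The successive meeting nodes form a closed walk that uses each tree edge at most once, so they all coincide. This proves the claim.

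The map $\phi$ is dominant if and only if its differential is generically surjective. For fixed $\lambda$, the equations $\langle\varepsilon_i,\varepsilon_j\rangle=0$ are linearly independent in $\Sigma$. So $\mathcal G$ is full if and only if their Jacobian in $\lambda$ generically has independent rows. Up to sign, these rows are the forms $\sigma_{0p(i)}t_i$ and $A_{ij}t_i+A_{ji}t_j$.

The component of the root has one unknown fewer than it has nodes, so it must be a tree. Its Jacobian is then triangular. The diagonal entries are $\sigma_{0p(i)}$ for instrumented $i$, and $A_{ji}$ for the other nodes $j$, where $i$ is the neighbor of $j$ toward the root. Such an $A_{ji}$ can vanish identically only if $i$ is instrumented. By (1), this gives (i).

Any other component can have at most one cycle. After removing leaves successively, its rows are independent if and only if it has no cycle or $J_Z\not\equiv0$. By the claim, this is (ii).

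The claim also gives the statements on proper cycles and star cycles. The statement on ambiguous clusters follows from Lemmas 3 and 4. ∎

### A.3 Proof of Theorem 2

Let $O$ be the open set of positive definite matrices at which all proper cycles of $\mathcal G$ have positive discriminant, and define $O'$ for $\mathcal G'$ in the same way. By Theorem 1, these sets equal the models up to null sets. The "if" direction follows from Lemma 2(a).

Now suppose the models differ by a null set. Then $O$ and $O'$ have the same closure.

A *wall* for a proper cycle $Z$ of $\mathcal G$ is a nonempty smooth semialgebraic hypersurface $N$ of positive definite matrices on which $\Delta_Z=0$, $d\Delta_Z\ne0$, and all other proper cycles of $\mathcal G$ have positive discriminant. A wall lies in $\overline O=\overline{O'}$ but not in its interior, so it avoids $O'$. We obtain:

$(*)$ Some proper cycle $Z'$ of $\mathcal G'$ has $\Delta_{Z'}=0$ on a nonempty open subset $N'$ of $N$. No proper cycle of $\mathcal G$, except possibly $Z$, has the shape of $Z'$.

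We write normal vectors as quadratic forms in the variables, with a product $\xi\eta$ acting on a symmetric matrix $\dot\Sigma$ as $\dot\Sigma(\xi,\eta)$.

We will use one fact repeatedly. Forms $V_l-\lambda_lV_{p(l)}$ with $\lambda_l\neq0$ on distinct tree edges are linearly independent, and their span contains no single variable. Indeed, they are triangular, and they all vanish at a vector $(L_x)_x$ without zero entries.

**Lemma 6.** A proper cycle $Z$ of $\mathcal G$ that is not a star cycle has a wall $N$ and a submersion
$$N\to(\mathbb R\setminus\{0\})^k\times\mathbb P^{k-1}(\mathbb R),\qquad \Sigma\mapsto(\lambda,[s]),$$
such that $q(\lambda,s)=\sum_ls_l\varepsilon_l\varepsilon_{l+1}$ is normal to $N$ at $\Sigma$.

*Proof.* Take $\theta_0\in\Theta_+$ from Case 1 of Appendix A.1, with the $w_j$ outside the cluster of $Z$ generic. The other discriminants are then positive at $\Sigma_0=\phi(\theta_0)$.

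In the bases of (4), the factors $T_l$ are invertible and upper triangular. Their product $T$ has equal diagonal entries, and its upper right entry is
$$T_{12}=b\prod_{l<k}(-A_{l,l+1})\ne0 .$$
Keeping these bases fixed and differentiating in $\Sigma$ gives
$$d\Delta_Z=4T_{12}\,dT_{21}=-4T_{12}\sum_ls_l\varepsilon_l\varepsilon_{l+1},\qquad s_l=\prod_{h<l}A_{h+1,h}\prod_{h>l}(-A_{h,h+1}).\tag{10}$$
This is nonzero, so $\{\Delta_Z=0\}$ is a wall $N$ near $\Sigma_0$.

On $N$, the matrix $T$ has a unique left eigenline, which varies smoothly. It gives a unique, smooth solution $\lambda$ of the cycle equations. Formula (10) holds with this solution throughout $N$. For $l\geq2$ we have $s_l/s_{l-1}=-r_l$, where
$$r_l=A_{l,l-1}/A_{l,l+1}.$$

Near $\theta_0$, the map $\phi$ sends the hypersurface $\{\prod_{l}(-r_l)=1\}$ into $N$. It suffices to show that $(\lambda_1,\dots,\lambda_k,r_2,\dots,r_k)$ is a submersion on this hypersurface at $\theta_0$, and then to shrink $N$. The product $\prod_l(-r_l)$ equals $\mu(\tilde\Omega)$, so $\lambda$ varies freely on the hypersurface.

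It remains to show that $(w_1,\dots,w_k)\mapsto(r_1,\dots,r_k)$ has invertible differential at $\lambda=\mathbf 1$. With $\xi_l=dw_l/A_{l-1,l}$, the equations $dr_l=0$ read
$$\xi_{l+1}=\xi_{l-1}/\rho_{l-1}.$$
If $k$ is odd, then $\prod_l\rho_l=-1$, which forces $\xi=0$. If $k$ is even, then $Z$ turns at an even position, so the product of the even-indexed $\rho_l$ is generic. The product of the odd-indexed ones is its inverse. Neither equals $1$, so again $\xi=0$. ∎

**Lemma 7.** Let $Z'$ and $N'$ be as in $(*)$, and let $Z'$ have tree edges $e'_1,\dots,e'_{k'}$. On a nonempty open subset of $N'$, the normal has the form $\sum_ls'_l\eta_l\eta_{l+1}$, where $\eta_l$ is a nonzero linear form in the two variables of $e'_l$.

*Proof.* The set $N'$ lies in the closure of the model of $\mathcal G'$. By compactness of the real projective line, each $\Sigma\in N'$ admits nonzero real forms $\eta_l$ on $e'_l$ with $\langle\eta_l,\eta_{l+1}\rangle=0$ for all $l$.

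A semialgebraic family of nonempty sets has a semialgebraic section, and such a section is smooth on a dense open set (see Bochnak et al., 1998). After shrinking $N'$, we may therefore assume that the $\eta_l$ are smooth and that each is of one of two kinds. Either it is *pinned*, meaning constantly equal to a single variable, or it equals $V_l-\lambda_lV_{p(l)}$ with $\lambda_l\neq0$. Here parents refer to $\mathcal G'$.

Suppose a combination of the cycle equations, with weights $s'_l$, has zero derivative in all these $\lambda_l$. Differentiating the equations along $N'$ shows that $\sum_l s'_l\eta_l\eta_{l+1}$ annihilates the tangent space. We need such a combination that is nonzero as a quadratic form.

If nothing is pinned, then $J_{Z'}=0$ by Lemma 2(b). So suitable weights $s'\neq0$ exist, and the products $\eta_l\eta_{l+1}$ are independent.

Otherwise, cut $Z'$ at the pinned positions. Consider an arc with $d$ edges, from $\eta_i=V_x$ to $\eta_{i+d}=V_y$. It has $d$ equations and $d-1$ unknowns, so it supports suitable weights $s'\ne0$.

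Its $d$ products are independent unless $d=2$ and $x=y$. This is clear for $d\le2$. For $d\ge3$, extend $V_x$ and the inner forms to a basis. The monomial $V_x\eta_{i+1}$ occurs only in the first product, so that product takes no part in a linear relation. By symmetry neither does the last, and the others are distinct monomials.

If every arc had $d=2$ and $x=y$, then $Z'$ would have a star side. Since $Z'$ is proper, some arc gives a nonzero form. ∎

We now finish the proof in two steps.

*Step 1: cycles that are not star cycles.* Suppose some such proper shape occurs in only one of the graphs. Choose a longest one, say that of a cycle $Z$ of $\mathcal G$ of length $k$. Take the wall from Lemma 6, and $Z'$ and $N'$ from $(*)$. The shape of $Z'$ is not that of a proper cycle of $\mathcal G$.

For generic $s$, the form $q(\lambda,s)$ has rank $k\geq3$, because the weighted adjacency matrix of a cycle is generically invertible. The normal to a hypersurface $c_l=0$ in (7) is the product of two regression residuals and has rank $2$. So $Z'$ is not a star cycle, and $k'\le k$ by the choice of $Z$.

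Shrink $N'$ as in Lemma 7. Since submersions are open, there are a fixed $\lambda$ and a nonempty open set of $s$ for which $q(\lambda,s)$ has rank $k$ and equals some $\sum_l s'_l\eta_l\eta_{l+1}$. Hence $k'=k$, and the $\eta_l$ form a basis of $Y=\operatorname{span}(\varepsilon_1,\dots,\varepsilon_k)$.

Since $Y$ contains no single variable, $\eta_l$ has support exactly $e'_l$ and is, up to scale, independent of $s$. Varying $s$ gives
$$Q:=\operatorname{span}\{\varepsilon_l\varepsilon_{l+1}\}=\operatorname{span}\{\eta_l\eta_{l+1}\}.$$
Consider the common zero set of $Q$ in the dual of $Y$. In either system of coordinates, its irreducible components are the coordinate subspaces given by the maximal independent sets of the $k$-cycle.

If $k\ne4$, then for any two distinct nodes of the cycle, some maximal independent set contains the first but not the second. So the coordinate axes are exactly the lines that are intersections of components. The $\eta_l$ therefore equal the $\varepsilon_l$ up to scale and order.

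If $k=4$, the two components determine the spaces $\operatorname{span}(\varepsilon_1,\varepsilon_3)$ and $\operatorname{span}(\varepsilon_2,\varepsilon_4)$. Since $Z$ has no star side, $e_1\cap e_3=e_2\cap e_4=\emptyset$. The multiples of the $\varepsilon_l$ are thus the only forms with two-element support in these spaces, and we reach the same conclusion.

In both cases, the supports give the tree edges and the products lying in $Q$ give their cyclic order. So $Z$ and $Z'$ have the same shape, a contradiction.

*Step 2: star cycles.* Let $Z$ be a star cycle of $\mathcal G$. Take a point of $\Theta_+$ from Case 2 of Appendix A.1, with the $w_j$ outside the cluster of $Z$ generic. By (4), every $\det T_l=\pm c_l$ vanishes there, and the other discriminants are positive.

Fix $l$. Perturbing the entries $\sigma_{z_hz_{h+1}}$ for $h\ne l$ gives a wall for $Z$ inside $\{c_l=0\}$. By Step 1 and $(*)$, the corresponding $Z'$ is a star cycle.

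The set $N'$ is Zariski dense in the irreducible hypersurface $c_l=0$, so $c_l$ divides $\Delta_{Z'}$. By (7), the edges $e_l$ and $e_{l+1}$ are consecutive in the shape of $Z'$. Distinct cycles of $\mathcal G'$ share no tree edge, so $Z'$ is the same for all $l$. Hence it has the shape of $Z$. Exchanging the two graphs completes the proof. ∎

### A.4 Proof of Theorem 3

The form $\langle\cdot,\cdot\rangle$ makes each plane $P_l$ Euclidean. The forms $\varepsilon_l$ span all lines of $P_l$ except one. So $\delta_Z$ is a minimum over $k$-tuples of lines, and it is continuous in $\Sigma$. We may therefore assume that all $T_l$ are invertible.

The map that sends a line of $P_l$ to the line of $P_{l+1}$ orthogonal to it is then induced by an invertible matrix $F_l$. Choose orthonormal bases and scale the matrices so that $\det F_l=1$ for $l<k$ and $\det F_k=\pm1$. If $\det F_k=-1$, then $F_k\cdots F_1$ has a real eigenline and $\delta_Z=0$.

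Otherwise, let $R_\alpha$ be the rotation by $\alpha$, and put
$$K(\alpha)=R_\alpha F_k\cdots R_\alpha F_1\in SL_2(\mathbb R).$$
A real eigenline of $K(\alpha)$ gives a closed chain of lines, each at angle $\alpha$ from a line orthogonal to its predecessor. In that case $\delta_Z\le|\sin\alpha|$.

Suppose there is no real eigenline for any $|\alpha|\le\pi/2k$. Then $\operatorname{tr}K=2\cos\vartheta$ for a smooth function $\vartheta$ with values in $(0,\pi)$. We bound its derivative, in the manner of the rotation number estimates of Deift and Simon (1983).

By the product rule,
$$(\operatorname{tr}K)'=\sum_{l=1}^k\operatorname{tr}(R_{\pi/2}K_l),$$
where the $K_l$ are cyclic shifts of the product. They are conjugate to $K$ in $SL_2(\mathbb R)$. Write
$$K_l=\cos\vartheta\cdot I+\sin\vartheta\begin{pmatrix}x_l&y_l\\z_l&-x_l\end{pmatrix}.$$
Then $\operatorname{tr}(R_{\pi/2}K_l)=(y_l-z_l)\sin\vartheta$. From $\det K_l=1$ we get $y_lz_l=-1-x_l^2$, so $|y_l-z_l|\ge2$.

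This bound holds on the whole conjugacy class, which is connected. So all $y_l-z_l$ have the same sign, and $|\vartheta'|\ge k$. Over an interval of length $\pi/k$, the angle $\vartheta$ would change by at least $\pi$. This is impossible, which proves the upper bound.

Now let $k$ be odd. Let $\Sigma_0$ be the Gram matrix of $n+1$ pairwise non-parallel vectors in $\mathbb R^2$, so that every $P_l$ is identified with the same Euclidean plane. Suppose that all consecutive correlations of some $k$ lines were below $\sin(\pi/2k)$ in absolute value. Modulo $\pi$, each oriented angle between consecutive lines would then differ from $\pi/2$ by less than $\pi/2k$. Since $k$ is odd, these angles could not sum to a multiple of $\pi$, although the chain is closed.

Hence $\delta_Z(\Sigma_0)\ge\sin(\pi/2k)$. The function $\delta_Z$ is defined and continuous at $\Sigma_0$, because $\Sigma_0$ is positive definite on each $P_l$. The matrices $\Sigma_0+\epsilon I$ with $\epsilon\downarrow0$ therefore approach the bound. ∎
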